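# MAXIMAL LAGRANGE MULTIPLIERS IN INPUT OPTIMISATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the saddle-point theorem of van Rooyen, Sears and Zlobec for convex models that satisfy a modified input constraint qualification on a region of stability. The multipliers are obtained by maximising their sum over a compact set, with no separation theorem and no induction. The region need not be path-connected, and the set of optimal solutions, assumed nonempty, need not be bounded.

## 1. Introduction

Input optimisation studies the best choice of a parameter $\theta$, the "input", in a model

$$\operatorname*{Min}_{(x)} f^0(x,\theta)\quad\text{s.t.}\quad f^i(x,\theta)\le 0,\quad i\in\mathscr P=\{1,\dots,m\},\qquad \theta\in I. \tag{$P,\theta$}$$

All our models are *convex*: the functions $f^0,\dots,f^m\colon R^n\times R^p\to R$ are continuous, they are convex in $x$, and the set $I\subset R^p$ is convex. We write $F(\theta)$ for the feasible set and $\tilde f(\theta)$ for the infimum of $f^0(\cdot,\theta)$ over it. An input $\theta^*$ is *locally optimal* relative to a set $S$ if $\tilde f(\theta^*)\le\tilde f(\theta)$ for all $\theta\in S$ near $\theta^*$.

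Saddle-point conditions for such inputs were given by Zlobec [10]. Van Rooyen, Sears and Zlobec [7] later introduced "modified input constraint qualifications" (MICQ). Their main result, [7, Theorem 3.3], derives a new saddle-point condition from an MICQ. Its proof separates two convex sets of function values and then shows that the coefficient of the objective function is positive. The second step uses the relative interior of $F(\theta)$ and an earlier result about index sets on path-connected regions of stability.

The result contains Slater's saddle-point theorem [9] for convex programs on $R^n$. Quoting that theorem, or the alternative theorem of Fan, Glicksberg and Hoffman [5], would therefore only move the main difficulty into a reference. Other routes to multipliers are known. Penalty arguments, such as the one in [6], work with smooth functions and an attained minimum, and neither is assumed here for the perturbed programs. Closer to our approach, Basu, Martin and Ryan [3] regard the Lagrangian inequality as an infinite linear system in the multipliers. They prove Slater's theorem after developing Fourier–Motzkin elimination for such systems. One can also treat the constraints one at a time, by induction, as Bartl [2] does in the linear case.

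The purpose of this paper is to show that a single choice produces all the multipliers. *Among the non-negative vectors that satisfy the required inequality at the points where the constraints in the Lagrangian are strict, take one with the largest sum.* One convex combination then shows that this vector satisfies the inequality at the remaining points too. The objective function has coefficient one throughout, so there is no degenerate case to exclude. Beyond the definitions, the proof uses only the fact that a linear function attains its maximum on a nonempty compact set.

For one constraint, the computation is a form of the classical one-dimensional step in the Hahn–Banach theorem. The use of an extremal element has an analogue in the proof of that theorem by minimal sublinear functionals (see [8]). We have not found the present choice of the multiplier vector in the literature.

We first collect the definitions and prove one known lemma (in Section 2). Then we prove the theorem (in Section 3) and obtain its converse and the other two saddle-point conditions stated in [7] (in Section 4). We close with an example.

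## 2. Preliminaries

The notation is that of [7]. The constraints are divided into the two groups

$$\mathscr P^=(\theta)=\{i\in\mathscr P: f^i(x,\theta)=0\text{ for all }x\in F(\theta)\},\qquad \mathscr P^<(\theta)=\mathscr P\setminus\mathscr P^=(\theta).$$

The first group determines the set

$$F^=(\theta)=\{x: f^i(x,\theta)=0,\ i\in\mathscr P^=(\theta)\}\supset F(\theta).$$

We fix $\theta^*\in I$ and number the constraints so that $\mathscr P^<(\theta^*)=\{1,\dots,q\}$. (The case $q=0$ is allowed, with empty sums equal to zero.) The *restricted Lagrangian* is

$$L^<_*(x,u;\theta)=f^0(x,\theta)+\sum_{i=1}^q u_if^i(x,\theta),\qquad u\in R^q_+ .$$

**2.1 DEFINITION.** A set $S\subset R^p$ containing $\theta^*$ is a *region of stability* at $\theta^*$ if every open set that meets $F(\theta^*)$ also meets $F(\theta)$ for all $\theta\in S$ sufficiently near $\theta^*$.

**2.2 DEFINITION.** We say that an *MICQ holds* at $\theta^*$ relative to $S$ if, for all $\theta\in S$ sufficiently near $\theta^*$, no point $x$ satisfies

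$$f^0(x,\theta)<\tilde f(\theta^*),\qquad f^i(x,\theta)<0\quad(i=1,\dots,q),\qquad x\in F^=(\theta). \tag{$MC,\theta$}$$

In [7, Definition 3.1] the name MICQ is given to any condition on the constraints that guarantees this inconsistency. Definition 2.2 covers all such conditions.

The next two facts are known from convex programming (see [1] and [4]). We include their proofs.

**2.3 LEMMA.** *In a convex model, let $F(\theta)\neq\varnothing$. Then*

(i) *some $\hat x\in F(\theta)$ satisfies $f^i(\hat x,\theta)<0$ for all $i\in\mathscr P^<(\theta)$;*

(ii) *the set $F^=(\theta)$ is convex.*

PROOF. (i) For each $i\in\mathscr P^<(\theta)$ choose a feasible point at which $f^i(\cdot,\theta)$ is negative, and average these points. If there is no such $i$, take any feasible point.

(ii) Let $y$ be a convex combination of points of $F^=(\theta)$, so that $f^i(y,\theta)\le0$ for $i\in\mathscr P^=(\theta)$. For small $t>0$ the point $z=(1-t)\hat x+ty$ is feasible: the constraints in $\mathscr P^=(\theta)$ hold by convexity, and the others by continuity. Hence

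$$0=f^i(z,\theta)\le t f^i(y,\theta)\le 0,\qquad i\in\mathscr P^=(\theta),$$

and $y\in F^=(\theta)$. ∎

## 3. Maximal Lagrange multipliers

The conclusion below is that of [7, Theorem 3.3]. There it is assumed, in addition, that $S$ is path-connected, that the set of optimal solutions at $\theta^*$ is bounded, and that $\theta^*$ is locally optimal. (The last of these follows from the remaining assumptions; see Corollary 4.1.)

**3.1 THEOREM.** *Let the convex model $(P,\theta)$ have an optimal solution $\tilde x$ at $\theta^*\in I$, and let an MICQ hold relative to a region of stability $S$ at $\theta^*$. Then there are a neighbourhood $N$ of $\theta^*$ and a function $U\colon N\cap S\to R^q_+$ such that*

$$L^<_*(\tilde x,u;\theta^*)\le L^<_*(\tilde x,U(\theta^*);\theta^*)\le L^<_*(x,U(\theta);\theta) \tag{3.1}$$

*for all $\theta\in N\cap S$, $u\in R^q_+$ and $x\in F^=(\theta)$.*

PROOF. *The neighbourhood.* Take $\hat x$ from Lemma 2.3(i) at $\theta^*$. By continuity, $f^1,\dots,f^q$ are negative on some open neighbourhood $\mathscr A\times N$ of $(\hat x,\theta^*)$. Using Definitions 2.1 and 2.2, shrink $N$ so that, for all $\theta\in N\cap S$, the set $\mathscr A$ meets $F(\theta)$ and the system $(MC,\theta)$ is inconsistent.

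*The multiplier.* Fix $\theta\in N\cap S$, write $f^i(x)$ for $f^i(x,\theta)$, and put

$$D=\{x\in F^=(\theta): f^i(x)<0,\ i=1,\dots,q\},$$

$$M=\{u\in R^q_+: L^<_*(x,u;\theta)\ge\tilde f(\theta^*)\text{ for all }x\in D\}.$$

The set $D$ is nonempty, since it contains $\mathscr A\cap F(\theta)$. The set $M$ is closed, and it contains $0$ because $(MC,\theta)$ is inconsistent. It is also bounded, because any one point $x\in D$ gives the usual Slater bound $\sum_i u_i|f^i(x)|\le f^0(x)-\tilde f(\theta^*)$. Let $U(\theta)$ maximise $u_1+\dots+u_q$ over $M$.

*The main inequality.* The convex function

$$h(x)=L^<_*(x,U(\theta);\theta)-\tilde f(\theta^*)$$

is non-negative on $D$. We show that $h(y)\ge0$ for every $y\in F^=(\theta)$.

Choose $c>0$ larger than $f^1(y),\dots,f^q(y)$, and let $\varepsilon>0$. Adding $\varepsilon$ to the $i$th component of $U(\theta)$ gives a vector outside $M$. So, for each $i=1,\dots,q$, there is a point $x^i\in D$ with $h(x^i)+\varepsilon f^i(x^i)<0$. The positive numbers $t_i=-c/f^i(x^i)$ satisfy

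$$t_if^i(x^i)=-c,\qquad t_ih(x^i)<c\varepsilon .$$

By Lemma 2.3(ii), the point

$$z=\frac1T\Big(y+\sum_{i=1}^q t_ix^i\Big),\qquad\text{where } T=1+\sum_{i=1}^q t_i,$$

lies in $F^=(\theta)$. For $j=1,\dots,q$ all the numbers $f^j(x^i)$ are negative, so convexity gives

$$Tf^j(z)\le f^j(y)+\sum_{i=1}^q t_if^j(x^i)\le f^j(y)-c<0 .$$

Thus $z\in D$, and therefore

$$0\le Th(z)\le h(y)+\sum_{i=1}^q t_ih(x^i)\le h(y)+qc\varepsilon .$$

Letting $\varepsilon\to0$, we obtain

$$\tilde f(\theta^*)\le L^<_*(y,U(\theta);\theta)\qquad\text{for all }\theta\in N\cap S,\ y\in F^=(\theta). \tag{3.2}$$

*The saddle point.* Since $\tilde x$ is feasible and optimal, $L^<_*(\tilde x,u;\theta^*)\le\tilde f(\theta^*)$ for every $u\in R^q_+$. For $u=U(\theta^*)$ this is an equality, by (3.2) with $\theta=\theta^*$ and $y=\tilde x$. So the middle term of (3.1) equals $\tilde f(\theta^*)$, and both inequalities follow. ∎

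## 4. Related optimality conditions

The converse of the theorem is immediate. That a saddle point implies local optimality was already noted in [7].

**4.1 COROLLARY.** *Let the convex model $(P,\theta)$ have an optimal solution $\tilde x$ at $\theta^*\in I$, and let $S$ be a region of stability at $\theta^*$. The conclusion of Theorem 3.1 holds if, and only if, an MICQ holds in the sense of Definition 2.2. In that case $\theta^*$ is locally optimal relative to $S$.*

PROOF. One implication is Theorem 3.1. Conversely, suppose that (3.1) holds, and let $\theta\in N\cap S$. If $x\in F^=(\theta)$ and $f^i(x,\theta)\le0$ for $i=1,\dots,q$, then (3.1) with $u=0$ gives

$$\tilde f(\theta^*)\le L^<_*(x,U(\theta);\theta)\le f^0(x,\theta).$$

Hence $(MC,\theta)$ is inconsistent. The inequality applies, in particular, to every $x\in F(\theta)$, so $\tilde f(\theta^*)\le\tilde f(\theta)$. ∎

Two earlier necessary conditions are recalled in [7, Theorems 2.3 and 2.4]. They differ from (3.1) in the set over which $x$ ranges, and the same proof gives both.

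**4.2 COROLLARY.** *Let the model, $\tilde x$ and $S$ be as in Corollary 4.1.*

(i) *If $\theta^*$ is locally optimal relative to $S$, then the conclusion of Theorem 3.1 holds with $F^=(\theta)$ replaced by*

$$F^=_*(\theta)=\{x: f^i(x,\theta)\le0,\ i\in\mathscr P^=(\theta^*)\}.$$

(ii) *If the condition of Definition 2.2 holds with $F^=(\theta)$ replaced by $F^=(\theta^*)$, then the conclusion of Theorem 3.1 holds with the same replacement.*

PROOF. Make the replacement throughout the proof of Theorem 3.1. In both cases the new set is convex, and it contains $\tilde x$ when $\theta=\theta^*$. It remains to check that $D\ne\varnothing$ and $0\in M$ for $\theta\in S$ near $\theta^*$. In (i) we have $\mathscr A\cap F(\theta)\subset D\subset F(\theta)$, so $D$ is nonempty and local optimality gives $0\in M$. In (ii) we have $\hat x\in D$, and $0\in M$ is the assumption. ∎

## 5. An example

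The following model shows that an arbitrary point of $M$ need not be a multiplier. It also shows that Theorem 3.1 applies in cases not covered by [7, Theorem 3.3].

**5.1 EXAMPLE.** Let $\varphi(\theta)=\theta\sin(\pi/\theta)$, with $\varphi(0)=0$. Take $I=R$, $\theta^*=0$ and the model

$$\operatorname*{Min}_{(x)} f^0=\theta^2-x_1\quad\text{s.t.}\quad f^1=x_1\le0,\qquad f^2=\varphi(\theta)x_2\le0 .$$

Here $\tilde f(0)=0$ and $\mathscr P^<(0)=\{1\}$. The optimal solutions form the unbounded set $\{0\}\times R$.

The open half-planes $x_2>0$ and $x_2<0$ both meet $F(0)$, but one of them misses $F(\theta)$ whenever $\varphi(\theta)\ne0$. Near $0$, every region of stability is therefore contained in

$$S=\{0\}\cup\{\pm1/k: k=1,2,\dots\},$$

and the only path-connected one is $\{0\}$. The set $S$ itself is a region of stability, since $F$ is constant on it.

For $\theta\in S$ we find $F^=(\theta)=R^2$ and $D=\{x:x_1<0\}$. The objective function is positive on $D$, so an MICQ holds. Since

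$$L^<_*(x,u;\theta)=\theta^2+(u-1)x_1,$$

we have $M=[0,1]$. Its largest element, $U(\theta)=1$, is the only value of $u$ for which the Lagrangian is non-negative on all of $F^=(\theta)$.
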